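\documentclass[oneside,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{How Well Can Canaries Stand In for a Population?\\ Sharp Bounds for Disease Surveillance through Subpopulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a small sample from a high-risk subpopulation can replace a large low-risk sample for every statistical purpose. We assume binomial daily counts, proportional risks, and sample sizes $n<m$ that give equal expected counts. The risk may change arbitrarily from day to day, provided it is at most $1/2$. We show that the smallest worst-case total variation error with which the small sample can reproduce $T$ days of the large sample is $\min\{1,\sqrt T(1/n-1/m)\}$, up to absolute constants. An explicit daily conversion of the counts attains this rate, so any test or control chart can be transferred, also under overdispersion. For rare diseases with many expected cases we find the exact limit of the error, and the same conversion attains it. For a change between two constant risk levels we also give a bound free of any time horizon. At every false alarm level, $n$ high-risk subjects per day need at most two days more worst-case expected delay than any adaptive design with no more expected cases per day. This constant cannot be taken below one.
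\end{abstract}

\section{Introduction}\label{sec:intro}

A surveillance programme for an endemic disease must decide whom to sample. \citet{Stoepker} argued for the subpopulation with the highest baseline risk, the ``canaries''. If their risk is ten times that of another group, then a tenth of the sample size should do. He proved this for the exact binomial test, under conditions on its level and power. For CUSUM monitoring he gave an argument based on Poisson approximations, and left open how the approximations affect the average run length (ARL). His case study suggests that the principle reaches further still, to generalized likelihood ratio (GLR) charts for overdispersed counts.

The sample is chosen before the outbreak is known, and often before the method of analysis. The question for the practitioner is therefore whether the smaller sample is as good \emph{whatever the outbreak and whatever the method}. For proportional risks of at most $1/2$, our answer is that this never holds exactly, but holds to high accuracy for a long time. At a fixed risk ratio, the counts of $n$ canaries can be turned into counts that pass for those of the larger sample over any period much shorter than $n^2$ days. No conversion achieves this over periods of order $n^2$.

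\paragraph{Contributions.} All results concern binomial sampling with proportional risks. Theorem~\ref{th:rate} determines the error of the best conversion up to absolute constants, for all matched sample sizes and all horizons, when risks are at most $1/2$. Theorem~\ref{th:limit} gives the exact limiting error for rare diseases with many expected cases. Corollary~\ref{cor:arl} bounds the effect on the ARL of CUSUM and GLR charts when the daily risks are independent and identically distributed. Theorem~\ref{th:delay} treats a change between constant risks over an unlimited horizon. It shows that the largest possible loss in detection delay, against all adaptive designs with no more expected cases, lies between one and two days.

\paragraph{Related work.} The theorem of \citet{Stoepker} rests on inequalities between binomial tails due to \citet{Hoeffding} and \citet{Anderson}; see also \citet{Pinelis}. These suit tests that compare one count with a threshold. To compare all procedures we use the deficiency of \citet{LeCam64}; see \citet{Torgersen}.

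The closest results concern the value of additional observations \citep{LeCam74,Helgeland,Mammen}. In regular models, $r$ observations beyond $n$ can be imitated with error of order $r/n$. \citet{Axelrod} study this as ``sample amplification'', and show that for products of $T$ models the error grows like $\sqrt T$. Our problem is linked to theirs by thinning, the simplest Bernoulli factory \citep{Keane}: a low-risk subject behaves like a canary who is examined only with some probability. Imitating the large sample in this way takes a random number of canaries, with mean $n$ and fluctuations of order $\sqrt n$. Amplifying to cover the shortfall gives a one-day error bound of order $n^{-1/2}$. The Poisson approximation has an error of the order of the risk itself, once the expected count exceeds one \citep{Barbour}. We show that the true order is $1/n$. The upper bound uses an expansion in Krawtchouk polynomials, a tool used for binomial approximation by \citet{Roos}.

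\section{Replacing one sample by another}\label{sec:static}

Let $\omega_t$ be the disease risk of the canaries on day $t$. A reference group, which may be the whole population, has risk $a\omega_t$, where $a\in(0,1)$ is known. For sample sizes $1\le n<m$ the daily counts are
\[
X_t\sim\Bin(n,\omega_t),\qquad Y_t\sim\Bin(m,a\omega_t),\qquad t=1,\dots,T,
\]
independently given the risks. This describes homogeneous cohorts, and also fresh uniform samples from large heterogeneous groups. The case $T=1$ is a static survey. The expected counts agree when $n=am$. Throughout,
\[
\varepsilon=\frac1n-\frac1m .
\]

A \emph{conversion} is a randomized map from $X=(X_1,\dots,X_T)$ to $\tilde Y\in\{0,\dots,m\}^T$ that does not depend on the risks. It may use all days at once. For a set $Q$ of risks, the deficiency of the canary sample is
\[
\Delta_T(Q)=\inf_{\text{conversions}}\ \sup_{\omega_1,\dots,\omega_T\in Q}\TV(\tilde Y,Y),
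\]
where $\TV$ is the total variation distance between the laws. We write $\Delta_T=\Delta_T((0,1/2])$.

\paragraph{The conversion.} Let $n\ge am$, and treat each day separately. First keep each case independently with probability $am/n$. Then perform the following step for $k=n,\dots,m-1$, skipping any $k<3$. Regard the current count as the number of cases among $k$ subjects, and draw three of these subjects without replacement. Change the count only if the first two are cases, and then as follows:
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Third subject & Change in the count\\ \midrule
healthy & $+1$ with probability $1/5$, \ $-4$ with probability $1/20$, \ otherwise $0$\\
a case & $+1$ with probability $1/3$, \ $-2$ with probability $1/6$, \ otherwise $0$\\ \bottomrule
\end{tabular}
\end{center}
A negative result is replaced by zero, so the new count lies in $\{0,\dots,k+1\}$. The count after the last step is $\tilde Y_t$. We call this the \emph{three-subject rule}.

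\begin{theorem}\label{th:rate}
There are absolute constants $c,C>0$ such that the following hold for all $1\le n<m$, $a\in(0,1)$ and $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge am$, the three-subject rule gives $\TV(\tilde Y,Y)\le C\varepsilon\sqrt T$ for all $\omega_1,\dots,\omega_T\in(0,1/2]$.
\item If $n\le am$, then $\displaystyle\Delta_T\ge c\min\Big\{1,\ \sqrt T\,\frac{am-n+1-a}{am}\Big\}$.
\end{enumerate}
In particular, if $n=am$ then
\[
c\min\{1,\varepsilon\sqrt T\}\le\Delta_T\le C\min\{1,\varepsilon\sqrt T\}.
\]
\end{theorem}

All proofs are in Section~\ref{sec:proofs}. By part (i), any procedure designed for the large sample can be run on the converted counts. Its level, its power and its probability of an alarm by day $T$ all change by at most $C\varepsilon\sqrt T$. The bound survives averaging over any law of $(\omega_1,\dots,\omega_T)$. It therefore covers seasonality, growing outbreaks, unknown baselines, and overdispersion or serial dependence caused by random risks. Part (ii) shows that $a$ is the right exchange rate: a sample smaller than $am$ by a fixed fraction has an error bounded away from zero on a single day.

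\begin{rem}
\citet{Stoepker} considers baseline risks $p_1>p_2$ and outbreak risks $q_j>p_j$ with $q_1/q_2\ge p_1/p_2$. For these two hypotheses, put $a=q_2/q_1$, so that $p_1\le p_2/a<q_1$. Replace each canary result, with probability $(p_2/a-p_1)/(q_1-p_1)$, by an independent Bernoulli$(q_1)$ variable. The canary risks become $p_2/a$ and $q_2/a$, so part (i) applies when $q_1\le1/2$. His theorem on the exact binomial test has no error term when $am$ is an integer. Part (ii) shows that such exactness cannot extend to all decision problems.
\end{rem}

The jumps of size four look arbitrary, but for rare diseases they are optimal. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:limit}
Let $n,m,a,T$ and a risk level $q$ vary so that, with $\theta=nq$,
\begin{equation}\label{eq:regime}
\theta\to\infty,\qquad \varepsilon\theta^2\to0,\qquad 0\le1-\frac{am}{n}=o(\varepsilon\theta),\qquad \varepsilon\sqrt T\to\sigma\in(0,\infty).
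\end{equation}
Then
\[
\Delta_T([q/2,2q])\longrightarrow 2\Phi\big(\sigma\sqrt{3/8}\big)-1,
\]
and the three-subject rule attains this limit.
\end{theorem}

For fixed $a$, the first three conditions say that $1\ll\theta\ll\sqrt n$ and $0\le n-am\ll\theta$. Hence a surplus of $o(\sqrt n)$ canaries does not extend the horizon beyond order $n^2$. In contrast, thinning has error at most $T\,\PP(\Bin(m,a)>n)$, so a surplus of order $\sqrt{n\log n}$ covers any polynomial horizon.

Informally, the constant arises as follows. At low risk, an exact conversion would have to change the count by an amount whose first four moments are in proportion $0:1:-3:7$. But the polynomial
\begin{equation}\label{eq:poly}
p(d)=d(d-1)(d+3)(d+4)=d^4+6d^3+5d^2-12d
\end{equation}
is nonnegative on the integers. Given the first three moments, the fourth is therefore at least $13$. The jumps $+1$ and $-4$ give exactly $13$.

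\section{Monitoring over time}\label{sec:dyn}

We first consider run lengths. A \emph{window chart} is given by fixed sets $A_1,A_2,\dots$ of count sequences. It signals on the first day $t$ on which $(y_s,\dots,y_t)\in A_{t-s+1}$ for some $s\le t$. CUSUM charts started at zero are of this form. So are GLR charts with a constant baseline, window-limited or not.

\begin{corollary}\label{cor:arl}
Let $n\ge am$, and let the $\omega_t$ be independent with an arbitrary common law on $(0,1/2]$. Let $L$ be the ARL of a window chart on $(Y_t)$, and $\tilde L$ its ARL on the output of the three-subject rule. There are absolute constants $c,C>0$ such that
\[
\big|\tilde L/L-1\big|\le C\varepsilon\sqrt L\qquad\text{whenever }\varepsilon\sqrt L\le c .
\]
\end{corollary}

The corollary applies to the baseline law and to the outbreak law alike. The same chart, with the same threshold, thus keeps both its false alarm rate and its detection time up to this relative error. No Poisson approximation is involved.

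A different argument works for arbitrarily long run lengths, if the risk is constant before and after the outbreak starts. Let the canary risk change on an unknown day from $\lambda\in(0,1)$ to $\omega\in(\lambda,1]$. A \emph{scheme with budget $n$} chooses, each day, finitely many subjects with relative risks $a_i\in(0,1]$ satisfying $\sum_ia_i\le n$. It observes their independent Bernoulli$(a_i\omega_t)$ results and decides whether to signal. All its choices may be randomized and may depend on the past. A \emph{canary scheme} always takes $n$ subjects with $a_i=1$. For a scheme with alarm day $\tau$, the in-control ARL is the mean of $\tau$ when no change occurs. Its delay is that of \citet{Lorden},
\[
J(\omega)=\sup_{s\ge1}\ \operatorname{ess\,sup}\ \E_s\big[(\tau-s+1)^+\mid\text{history before day }s\big],
\]
where $\E_s$ refers to a change on day $s$.

\begin{theorem}\label{th:delay}
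\begin{enumerate}[label=(\roman*)]
\item For every scheme with budget $n$ and delay $J$, there is a canary scheme whose in-control ARL is at least as large and whose delay is at most $J(\omega)+2$ for every $\omega$.
\item Statement (i) is false with any constant below $1$ in place of $2$. For schemes that always sample $2n$ subjects of relative risk $1/2$, it is false with any constant below $1/2$.
\end{enumerate}
\end{theorem}

For independent observations with equivalent pre- and post-change laws, a likelihood ratio CUSUM chart has the smallest delay among all rules whose in-control ARL is at least its own \citep{Moustakides,Poor}. This includes randomized rules, since an independent uniform variable can be appended to each day's data. So for $\omega<1$, the binomial likelihood ratio CUSUM on $n$ canaries is at most two days slower than any scheme with budget $n$ and at least the same in-control ARL.

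The Poisson approximation suggests that the canaries are never slower at all. Part (ii) shows that this is not exactly true, although our examples are extreme: they have $\omega=1$ and $\lambda$ near zero.

\section{Final remarks}\label{sec:final}

Under proportional risks, the choice of whom to sample can be made without fixing the method of analysis, at the cost given by Theorem~\ref{th:rate}. The model does not cover fixed cohorts with persistent hidden differences in risk, or feedback from the sampled subjects to the epidemic. We have not optimized the constants in Theorem~\ref{th:rate}. The best constant in Theorem~\ref{th:delay} remains undetermined within $[1,2]$.

\section{Mathematical derivations}\label{sec:proofs}

Below, $C$ is an absolute constant that may change between occurrences, and $(x)_j=x(x-1)\cdots(x-j+1)$. For $r\in\{2,4\}$ and probability mass functions $P,P'$ put
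\[
D_r(P,P')=\Big(\sum_y\big|P(y)^{1/r}-P'(y)^{1/r}\big|^r\Big)^{1/r}.
\]
This is a metric. The function $(x^{1/r}-1)^r$ has increasing derivative $(1-x^{-1/r})^{r-1}$, so $D_r^r$ is an $f$-divergence. It is therefore jointly convex and does not increase under Markov kernels. The Hellinger distance $D_2$ satisfies $\TV\le D_2$, and $D_2^2$ is subadditive over products.

\subsection{Proof of Theorem~\ref{th:rate}}

The upper bound rests on an estimate for a single step, proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:step}
Let $N\ge4$ and $0<q\le1/2$. Let $\tilde P$ be the law obtained by applying the step $k=N-1$ to a $\Bin(N-1,q)$ count, and let $P=\Bin(N,q(1-1/N))$. Then:
\begin{enumerate}[label=(\alph*)]
\item $D_2(\tilde P,P)\le C/N^2$;
\item $D_4(\tilde P,P)\le C/N^2$ if $Nq\ge1$;
\item $N^2D_2(\tilde P,P)\le\sqrt{3/8}+o(1)$ along any sequence with $q\to0$ and $Nq\to\infty$.
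\end{enumerate}
\end{lemma}

\paragraph{Part (i).} Fix a day with risk $\omega$ and put $q_k=am\omega/k$. The thinned count is $\Bin(n,q_n)$ and the target is $\Bin(m,q_m)$. Lemma~\ref{lem:step} bounds the error of passing from $\Bin(k,q_k)$ to $\Bin(k+1,q_{k+1})$. For the skipped steps $k<3$, the bounds (a) and (b) are trivial. Later steps do not increase an error already made, and $\sum_{k=n}^{m-1}(k+1)^{-2}\le\varepsilon$. The triangle inequality gives
\begin{equation}\label{eq:oneday}
\begin{aligned}
D_2(\tilde Y_t,Y_t)&\le C\varepsilon,\\
D_4(\tilde Y_t,Y_t)&\le C\varepsilon &&\text{if } am\omega\ge1,\\
D_2(\tilde Y_t,Y_t)&\le\big(\sqrt{3/8}+o(1)\big)\varepsilon &&\text{if }\omega\to0\text{ and }am\omega\to\infty.
\end{aligned}
\end{equation}
The first line and subadditivity prove (i).

\paragraph{Part (ii).} Write the risk as $v/(1+v)$. Put $\nu=am\ge1$ and $\kappa=\nu-n+1-a$, so that $1-a\le\kappa\le\nu$. For each $x$, the function $(1+v)^n\PP(X_t=x)=\binom nxv^x$ is convex in $v$. We show that its counterpart for the event $Y_t=1$ is strictly concave near zero. It equals
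\[
G(v)=(1+v)^n\PP(Y_t=1)=\nu ve^{g(v)},\qquad g(v)=(m-1)\log(1+(1-a)v)-(m-n)\log(1+v).
\]
Here
\[
g'(v)=-\frac{\kappa}{1+v}+\frac{a(1-a)(m-1)\,v}{(1+v)(1+(1-a)v)},\qquad a(1-a)(m-1)\le\nu\kappa .
\]
For $0\le v\le1/(10\nu)$ this gives $-\kappa\le g'\le-0.8\kappa$, $g''\le2\nu\kappa$ and $g\ge-0.1$. On that interval,
\[
G''=\nu e^g\big(2g'+v(g')^2+vg''\big)\le-1.3\,\nu\kappa e^{-0.1}\le-\nu\kappa .
\]

Let $h=1/(30\nu)$, and draw $v_1,\dots,v_T$ independently and uniformly from $\{h,2h,3h\}$. At these three points let $w(v)$ equal $(1+v)^n/3$ times $-1,2,-1$ respectively. Then $|w|\le1$. Taking second differences,
\begin{equation}\label{eq:gap}
\E[w(v_t)\mid X_t]\le0,\qquad \beta:=\E\big[w(v_t)\ind{Y_t=1}\big]\ge\frac{\nu\kappa h^2}{9}=\frac{\kappa}{8100\,\nu}.
\end{equation}
For a count sequence $y$, put $u_t=w(v_t)\ind{y_t=1}$ and $S=\sum_tu_t$. Define
\[
F(v,y)=\sum_tu_tf(S-u_t),\qquad f(s)=\Big(1-\frac{|s|}{4\sqrt T}\Big)^+ .
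\]
Then $|F|\le|S|f(S)+\sqrt T/4\le2\sqrt T$.

Take any conversion. Given $(X,\tilde Y)$ the $v_t$ are independent, and $v_t$ has its posterior law given $X_t$. Since $S-u_t$ does not involve $v_t$, \eqref{eq:gap} gives $\E F(v,\tilde Y)\le0$.

For the true counts $Y$, the $u_t$ are independent with mean $\beta$. If $T\beta^2\le1$, then $\E|S-u_t|\le\sqrt T+T\beta\le2\sqrt T$, and so $\E F(v,Y)\ge T\beta/2$. The laws of $(v,\tilde Y)$ and $(v,Y)$ are thus at distance at least $\beta\sqrt T/8$. Hence $\Delta_T\ge\beta\sqrt T/8$.

Finally, $\Delta_T$ is nondecreasing in $T$, because extra days with a known risk can be simulated. If $T\beta^2>1$, the horizon $\lfloor\beta^{-2}\rfloor$ therefore gives $\Delta_T\ge1/12$. This proves (ii). When $n=am$ we have $\kappa/\nu=\varepsilon$, which gives the last statement. \qed

\subsection{Proof of Theorem~\ref{th:limit}}

Put $\delta=1-am/n$. Since $\varepsilon\ge1/(2n^2)$, conditions \eqref{eq:regime} imply $q\to0$, $T\to\infty$ and $\delta=o(\sqrt\varepsilon)$.

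\paragraph{Upper bound.} Take any sequence of risk paths in $[q/2,2q]^T$. Let $\tilde P_t$ and $P_t$ be the laws of $\tilde Y_t$ and $Y_t$ under the three-subject rule, and put $H_t=D_2(\tilde P_t,P_t)$. By \eqref{eq:oneday} we may pass to a subsequence on which $\sum_tH_t^2\to s^2$ with $0\le s\le\sigma\sqrt{3/8}$.

We use the standard argument of Le Cam. The variables $W_t=(\tilde P_t(Y_t)/P_t(Y_t))^{1/2}-1$ are independent. As $P_t$ has full support, $\E W_t=-H_t^2/2$ and $\E W_t^2=H_t^2$. For each $\zeta>0$,
\[
\sum_t\E\big[W_t^2;|W_t|>\zeta\big]\le C_\zeta\sum_tD_4^4(\tilde P_t,P_t)=O(T\varepsilon^4)\to0 .
\]
This Lindeberg condition gives $\sum_tW_t\Rightarrow N(-s^2/2,s^2)$. It also gives $\sum_tW_t^2\to s^2$ and $\max_t|W_t|\to0$ in probability. So the log likelihood ratio $Z=2\sum_t\log(1+W_t)$ converges in law to $N(-2s^2,4s^2)$. Therefore $\TV(\tilde Y,Y)=\E(1-e^Z)^+\to2\Phi(s)-1$.

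\paragraph{A test statistic.} For the lower bound, draw the daily log odds independently as copies of
\[
\eta=\log\frac q{1-q}+\theta^{-1/4}\xi,
\]
where $\xi$ has density proportional to $\exp(-1/(1-\xi^2))$ on $(-1,1)$. The corresponding risk $\omega$ satisfies $\omega/q\to1$ uniformly. We first consider one day and drop the index $t$.

Let $\pi$ be the density of $\eta$ and put $g(\eta)=\pi(\eta)(1+e^\eta)^{-n}$. The joint density of $(\eta,X)$ is $\binom nxe^{\eta x}g(\eta)$. With $\partial=d/d\eta$ and $p$ as in \eqref{eq:poly}, define
\[
V_j(\eta,y)=\frac{(y+\partial)^jg}{g},\qquad U(\eta,y)=\frac{p(y+\partial)g}{g}.
\]
Since $g$ is smooth with compact support, integration by parts gives
\begin{equation}\label{eq:post}
\E[V_j(\eta,y)\mid X=x]=(y-x)^j,\qquad \E[U(\eta,y)\mid X=x]=p(y-x).
\end{equation}
In terms of $\ell=\log g$ and $V_1=y+\ell'$,
\[
V_2=V_1^2+\ell'',\quad V_3=V_1^3+3V_1\ell''+\ell''',\quad V_4=V_1^4+6V_1^2\ell''+3(\ell'')^2+4V_1\ell'''+\ell''''.
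\]
The $j$th derivative of $\log\pi$ is $\theta^{j/4}$ times a fixed function of $\xi$ with all moments finite. The first four derivatives of $-n\log(1+e^\eta)$ are $-n\omega$, $-n\omega(1-\omega)$, $O(\theta)$ and $O(\theta)$. Both for $y=X$ and for $y=Y$, the variable $(y-n\omega)/\sqrt\theta$ is asymptotically standard normal, with bounded moments of every order. In both cases, then, each $V_j/\theta^{j/2}$ has bounded moments of every order. Moreover $U/\theta^2$ converges in law to $Z^4-6Z^2+3$ with $Z$ standard normal. In particular,
\begin{equation}\label{eq:var}
\operatorname{Var}(U/\theta^2)\to24,\qquad \E|U/\theta^2|^3=O(1).
\end{equation}

\paragraph{The statistic on the true counts.} We have $\E[(Y)_i\mid\eta]=c_i\,\E[(X)_i\mid\eta]$ with $c_i=a^i(m)_i/(n)_i$. Expand the quartic $U(\eta,\cdot)$ in falling factorials and use \eqref{eq:post}. This gives $\E U(\eta,Y)=\E\psi(X)$, where $\psi(x)$ arises from $p(y-x)$ on replacing each $(y)_i$ by $c_i(x)_i$. Now
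\[
p(y-x)=(x-y)_4-6(x-y)_2+12(x-y),\qquad (x-y)_j=\sum_i(-1)^i\binom ji(y)_i(x-i)_{j-i}.
\]
Hence
\[
\psi(x)=\gamma_4(x)_4-6\gamma_2(x)_2+12\gamma_1x,\qquad \gamma_j=\sum_i(-1)^i\binom jic_i .
\]
Write $c_j=(1-\delta)^j\prod_{i<j}(1+\alpha_i)$ with $\alpha_i=i\varepsilon/(1-i/n)$. Let $\gamma_j^\circ$ be the value of $\gamma_j$ at $\delta=0$. Then $\gamma_0^\circ=1$, $\gamma_1^\circ=0$ and $\gamma_2^\circ=\alpha_1\sim\varepsilon$. Using $1/n\le\sqrt{2\varepsilon}$,
\[
\gamma_3^\circ=2\alpha_1-\alpha_2+O(\varepsilon^2)=O(\varepsilon^{3/2}),\qquad \gamma_4^\circ=3\alpha_1-3\alpha_2+\alpha_3+O(\varepsilon^2)=O(\varepsilon^2).
\]
In general $\gamma_j=\sum_i\binom ji\delta^{j-i}(1-\delta)^i\gamma_i^\circ$. So $\gamma_1=\delta$, $\gamma_2\sim\varepsilon$ and $\gamma_4=O(\varepsilon^2)$. Since $\E(X)_j\sim\theta^j$, conditions \eqref{eq:regime} yield
\[
\E U(\eta,Y)=-(6+o(1))\,\varepsilon\theta^2 .
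\]
Also $\E U(\eta,X)=p(0)=0$.

Return to $T$ days and put $\Sigma(y)=\sum_tU(\eta_t,y_t)/(\theta^2\sqrt{24T})$. By \eqref{eq:var} and Lyapunov's theorem,
\begin{equation}\label{eq:clt}
\Sigma(X)\Rightarrow N(0,1),\qquad \Sigma(Y)\Rightarrow N\big(-\sigma\sqrt{3/2},\,1\big).
\end{equation}

\paragraph{The statistic on converted counts.} We claim that for every $\zeta>0$, uniformly over all conversions,
\begin{equation}\label{eq:claim}
\PP\big(\Sigma(\tilde Y)<\Sigma(X)-\zeta\big)\to0 .
\end{equation}
Let $d_t=\tilde Y_t-X_t$, $w_t=p(d_t)/\theta^2$ and $\Lambda=\sum_tw_t$. As $d_t$ is an integer, $w_t\ge0$. Taylor's formula for $p$ gives
\[
R_t:=\frac{U(\eta_t,\tilde Y_t)-U(\eta_t,X_t)}{\theta^2}=w_t+\sum_{j=1}^3\frac{p^{(j)}(d_t)-p^{(j)}(0)}{j!\,\theta^2}\,V_j(\eta_t,X_t).
\]
Given $(X,\tilde Y)$ the $R_t$ are independent, with means $w_t$ by \eqref{eq:post}. Let
\[
M_t=\sum_{j=1}^3\theta^{-j}\,\E[V_j(\eta_t,X_t)^2\mid X_t],
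\]
which has bounded moments of every order. For integers $d$ we have $|p^{(j)}(d)-p^{(j)}(0)|\le C|d|^{4-j}$ and $d^4\le C(1+p(d))$. Therefore
\[
\operatorname{Var}(R_t\mid X,\tilde Y)\le CM_t\big(d_t^2/\theta+d_t^6/\theta^3\big)\le CM_t\big(\theta^{-1}+w_t^{1/2}+w_t^{3/2}\big).
\]
By Chebyshev's inequality, the conditional probability of the event in \eqref{eq:claim} is at most
\begin{multline*}
C\,\frac{\theta^{-1}\sum_tM_t+(\sum_tM_t^2)^{1/2}\Lambda^{1/2}+\Lambda^{3/2}\max_tM_t}{(\Lambda+\zeta\sqrt T)^2}\\
\le C_\zeta\Big(\frac{\sum_tM_t}{\theta T}+\frac{(\sum_tM_t^2)^{1/2}}{T^{3/4}}+\frac{\max_tM_t}{T^{1/4}}\Big).
\end{multline*}
The right side has mean $O(\theta^{-1}+T^{-1/4}+T^{-1/8})$, which proves \eqref{eq:claim}.

Put $z=\sigma\sqrt{3/8}$. By \eqref{eq:clt} and \eqref{eq:claim}, $\PP(\Sigma(Y)<-z)\to\Phi(z)$, whereas $\PP(\Sigma(\tilde Y)<-z)\le\Phi(-z)+o(1)$. So every conversion has error at least $2\Phi(z)-1-o(1)$ for some risk path. \qed

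\subsection{Proof of Corollary~\ref{cor:arl}}

Both count sequences are independent and identically distributed. By \eqref{eq:oneday} and convexity, their laws over $t$ days are at Hellinger distance at most $C\varepsilon\sqrt t$. Let $r_t$ and $\tilde r_t$ be the two probabilities of no alarm by day $t$, and put $k=\lceil4L\rceil$. Markov's inequality gives $r_k\le1/4$, so $\tilde r_k\le1/2$ if $c$ is small enough.

A window chart that has not signalled would not have signalled on any block of $k$ past days taken alone. Hence $r_t,\tilde r_t\le2^{-\lfloor t/k\rfloor}$. Since $|\sqrt{r_t}-\sqrt{\tilde r_t}|\le C\varepsilon\sqrt t$,
\[
|\tilde L-L|\le\sum_{t\ge0}|\tilde r_t-r_t|\le C\varepsilon\sum_{t\ge0}\sqrt t\;2^{-\lfloor t/k\rfloor/2}\le C\varepsilon L^{3/2}.
\]
This is the stated bound. \qed

\subsection{Proof of Theorem~\ref{th:delay}}

\paragraph{Part (i).} Add ignored subjects to the given scheme so that $\sum_ia_i=n$ every day. Put the canary results in a queue, which receives $n$ entries per real day. Run the given scheme on virtual days as follows. For each subject in turn, toss a coin with success probability $a_i$. On success, take the subject's result from the queue. Otherwise record the subject as healthy. If a result is needed and the queue is empty, wait for the next real day. Signal when the given scheme does.

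Given the past, each virtual day uses $n$ entries on average. Let $W$ be the number used up to the alarm. The real alarm day is $\max\{1,\lceil W/n\rceil\}$. Without a change the simulation is exact, so $\E W=n\E\tau$ by Wald's identity. The in-control ARL is thus at least $\E\tau$. For a change on day one, the same identity bounds the delay by $J(\omega)+1$.

Now let the change occur on a real day $s\ge2$, and condition on a history without an alarm. The queue is empty, and the simulation is waiting in the middle of a virtual day. Completing that day uses at most $n+1$ entries on average. The law of the resulting virtual history is absolutely continuous with respect to its in-control law, because $0<\lambda<1$. All later virtual days follow the outbreak law. So the expected number of them up to the alarm is at most $J(\omega)$.

The number $W'\ge1$ of entries used from day $s$ on therefore has conditional mean at most $n+1+nJ(\omega)$. The delay is $\lceil W'/n\rceil\le(W'+n-1)/n$, whose conditional mean is at most $J(\omega)+2$.

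\paragraph{Part (ii).} Take $\omega=1$, an integer $D\ge1$ and $\zeta>0$. Suppose a canary scheme has delay at most $D+1-\zeta$. After almost every history without an alarm, $D$ days on which all subjects are cases must produce an alarm with probability at least $\zeta/(D+1)$. Its in-control ARL is thus at most $D(D+1)\zeta^{-1}\lambda^{-nD}$.

Our competitor tracks the number $x$ of cases since the last day without cases, and signals when $x>nD$. It samples at most $2n$ subjects a day. An alarm on a given day needs at least $nD+1$ cases in the last $nD+1$ days. For fixed $n$ and $D$ this has in-control probability $O(\lambda^{nD+1})$. The in-control ARL is therefore at least of order $\lambda^{-nD-1}$. For small $\lambda$, any canary scheme that matches it has delay above $D+1-\zeta$.

The competitor's delay does not depend on $\lambda$, and it remains to bound it. Let it sample $n$ canaries when $x\bmod n\in[1,n/2]$, and $2n$ subjects of relative risk $1/2$ otherwise. Fix $D$ and let $n\to\infty$. Uniformly in the starting value of $x$, the next $D+1$ outbreak counts are all within $n^{2/3}$ of $n$ with probability $1-o(1)$. On this event the alarm comes within $D+1$ days. Repeating this over blocks of $D+1$ days gives
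\[
J(1)\le D+\max_x\PP_x(\text{no alarm within $D$ days})+o(1).
\]
On the same event, the alarm comes within $D$ days from every start $x\ge1$. From $x=0$, the competitor uses the larger sample until $x$ exceeds $n$ times the number of days elapsed. It then keeps that surplus by sampling canaries. So it fails only if the first $D$ partial sums of centred $\Bin(2n,1/2)$ variables are all nonpositive. The probability of this tends to the corresponding probability for a Gaussian random walk, which tends to zero as $D\to\infty$. The loss can thus be made arbitrarily close to $1$.

For the second claim, take $D=1$ and always sample $2n$ subjects. The same bound gives $J(1)\le1+\PP(\Bin(2n,1/2)\le n)+o(1)=3/2+o(1)$, against a canary delay above $2-\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:lemma}

Here we write $\theta=Nq$ and $\bar q=1-q$, and $b$ is the mass function of $\Bin(N,q)$.

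\paragraph{An exact expansion.} We use generating functions in $s$, and put $u=s-1$, $A=1+qu$ and $z=qu/A$. Before negative values are replaced by zero, the output has generating function
\[
A^{N-1}+q^2A^{N-4}\big(\bar q\,s^2\phi_0+q\,s^3\phi_1\big),\qquad
\phi_0=\frac{s-1}5+\frac{s^{-4}-1}{20},\quad \phi_1=\frac{s-1}3+\frac{s^{-2}-1}{6}.
\]
Direct expansion gives
\[
s^2\phi_0=\frac{u^2}2+u^4\Big(\frac1{5s}+\frac1{20s^2}\Big),\qquad s^3\phi_1=\frac{u^2}2+\frac{5u^3}6+\frac{u^4}3 .
\]
Using $1/A=1-z$, the generating function becomes
\[
A^N\Big(1-z+\frac{z^2}2-\frac{z^3}6\Big)+\frac{\bar q}{q^2}\,A^Nz^4\Big(\frac q3+\frac1{5s}+\frac1{20s^2}\Big).
\]
That of $P$ is $A^N(1-z/N)^N$.

For $0\le j\le N$, let $E_j$ be the signed measure on $\{0,\dots,N\}$ with generating function $A^Nz^j$. Let $S$ be the operator that moves mass from $x$ to $(x-1)^+$. Replacing negative values by zero turns multiplication by $s^{-i}$ into $S^i$. Hence
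\begin{equation}\label{eq:diff}
\tilde P-P=R+\frac{E_2}{2N}-\frac{3N-2}{6N^2}E_3-\sum_{j=4}^N\binom Nj\frac{(-1)^j}{N^j}E_j,
\end{equation}
where
\[
R=\frac{\bar q}{q^2}\Big(\frac q3E_4+\frac15SE_4+\frac1{20}S^2E_4\Big).
\]
For a signed measure $f$, write $\|f\|_r$ for the norm of $f/b$ in $L^r(b)$. Call $r\ge2$ \emph{admissible} if $r=2$ or $\theta\ge1$.

\paragraph{The norms of $E_j$.} Let $B_1,\dots,B_N$ be independent Bernoulli$(q)$ variables. Let $e_j$ be the $j$th elementary symmetric polynomial in the $B_i-q$. Since $\E[s^{B_i}(B_i-q)]=q\bar qu$, the value of $\binom NjE_j/b$ at $\sum_iB_i$ is $\bar q^{-j}e_j$. Orthogonality gives $\E e_j^2=\binom Nj(q\bar q)^j$, and so
\begin{equation}\label{eq:L2}
\|E_j\|_2^2=(q/\bar q)^j\Big/\binom Nj .
\end{equation}
For complex $|w|\le1$ and $r\ge2$ we have $|1+w|^r\le1+r\operatorname{Re}w+C_r|w|^2$. If $\theta\ge1$, the polynomial $\sum_je_j\zeta^j=\prod_i(1+\zeta(B_i-q))$ therefore has $r$th absolute moment at most $(1+C_r/N)^N$ on the circle $|\zeta|=\theta^{-1/2}$. By Cauchy's formula, $e_j$ has $L^r$ norm at most $C_r\theta^{j/2}$ for all $j$. Thus for every admissible $r$,
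\begin{equation}\label{eq:Lr}
\binom Nj\|E_j\|_r\le C_r\big(2\sqrt\theta\big)^j .
\end{equation}
In particular $\|E_j\|_r\le C_r(q/N)^{j/2}$ for $j\le4$. The norm of the sum in \eqref{eq:diff} is bounded by a geometric series with ratio $2\sqrt{q/N}\le1/\sqrt2$. We obtain
\begin{equation}\label{eq:rest}
\|\tilde P-P-R\|_r\le C_r\,q/N^2 .
\end{equation}

\paragraph{The shift.} We have $Sf=f(\cdot+1)+f(0)\delta_0$, and the last term has norm at most $\|f\|_r$. Put $\varphi=f/b$ and
\[
\rho(y)=\frac{b(y+1)}{b(y)}=\frac{(N-y)q}{(y+1)\bar q}\le\frac{2\theta}{y+1}.
\]
Under $b$, the mean of $1/((y+1)\cdots(y+j))$ is at most $\theta^{-j}$. So $\rho$ has bounded moments of every order. Moreover,
\begin{equation}\label{eq:shift}
\|f(\cdot+1)\|_r^r=\sum_{y<N}|\varphi(y+1)|^r\,b(y+1)\,\rho(y)^{r-1}.
\end{equation}
If $\theta\le1$, then $\rho\le2$ and $\|Sf\|_2\le C\|f\|_2$. In general, the Cauchy--Schwarz inequality bounds \eqref{eq:shift} by $\|f\|_{2r}^r(\E_b\rho^{2r-1})^{1/2}$, so $\|Sf\|_r\le C_r\|f\|_{2r}$. Use the first bound for $\theta<1$ and the second for $\theta\ge1$. For every admissible $r$, this gives $\|S^iE_4\|_r\le C_rq^2/N^2$ for $i\le2$. Together with \eqref{eq:rest},
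\begin{equation}\label{eq:total}
\|\tilde P-P\|_r\le C_r/N^2 .
\end{equation}
Finally, $b/P\le(1-1/N)^{-N}\le4$. Hence $D_r^r(\tilde P,P)\le\sum_y|\tilde P-P|^r/P^{r-1}\le4^{r-1}\|\tilde P-P\|_r^r$. This proves (a) and (b).

\paragraph{The sharp constant.} Let $q\to0$ and $\theta\to\infty$. Then $\rho\to1$ in probability under $b$, so $\E_b[\rho(\rho-1)^2]\to0$. By \eqref{eq:shift} and the Cauchy--Schwarz inequality,
\[
\|f(\cdot+1)\|_2^2\le\|f\|_2^2+\|f\|_4^2\big(\E_b[\rho(\rho-1)^2]\big)^{1/2}.
\]
Also $\|f(0)\delta_0\|_2\le b(0)^{1/4}\|f\|_4$. Thus $\|Sf\|_2\le\|f\|_2+o(1)\|f\|_4$. By \eqref{eq:L2}, $\|E_4\|_2\sim\sqrt{24}\,q^2/N^2$. With \eqref{eq:rest} we get
\[
N^2\|\tilde P-P\|_2\le\Big(\frac15+\frac1{20}\Big)\sqrt{24}+o(1)=\sqrt{3/2}+o(1).
\]
Now write
\[
D_2^2(\tilde P,P)=\E_b\bigg[\Big(\frac{\tilde P-P}{b}\Big)^2\Big(\sqrt{\tilde P/b}+\sqrt{P/b}\Big)^{-2}\bigg].
\]
By \eqref{eq:Lr} and \eqref{eq:total}, both $P/b$ and $\tilde P/b$ tend to $1$ in $L^2(b)$. So the second factor, which is at most $4$, tends to $1/4$ in probability. By \eqref{eq:total}, $N^2(\tilde P-P)/b$ is bounded in $L^4(b)$. Therefore
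\[
N^4D_2^2(\tilde P,P)=\tfrac14N^4\|\tilde P-P\|_2^2+o(1)\le\tfrac38+o(1),
\]
which is (c). \qed

\end{document}
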